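# Direct Proofs for Active Semi-Supervised Learning with Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes (2011) bound the error of batch active learning in terms of an arbitrary symmetric submodular function, and show that a greedy algorithm approximately optimizes the bound. We give simpler proofs of both results at full strength. For the error bound we count false positives and false negatives separately. This reduces the proof to one application of submodularity, and we show that the original route needs two. For the greedy guarantee we intersect a family of minimizers. This replaces the appeals to submodular convolution and to submodular set cover. Neither proof relies on any outside result.

## 1 BACKGROUND

Let $V=[n]$ be a set of items with unknown labels $y\in\{0,1\}^n$. A learner selects a set $L\subseteq V$, observes $y_L$, and predicts $y'\in\{0,1\}^n$. It makes $\|y-y'\|^2$ mistakes.

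The complexity of a labeling is measured by a non-negative set function $\Gamma$, such as graph cut or hypergraph cut. This function is symmetric if $\Gamma(X)=\Gamma(V\setminus X)$ for all $X$, normalized if $\Gamma(\emptyset)=0$, and submodular if for all $X,Y\subseteq V$

$$\Gamma(X\cap Y)+\Gamma(X\cup Y)\le\Gamma(X)+\Gamma(Y). \tag{1}$$

Write $V_{y=1}$ for the set of items which $y$ labels 1, and define

$$\Phi(y)\triangleq\Gamma(V_{y=1}),\qquad \Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|},$$

with $\Psi(V)=\infty$. Since $\Gamma(\emptyset)\ge 0$, the definition of $\Psi$ says that

$$\Psi(L)\ge\lambda\quad\text{iff}\quad\Gamma(T)\ge\lambda|T|\ \text{ for all }T\subseteq V\setminus L. \tag{2}$$

Guillory and Bilmes (2009) introduced $\Psi$ for graph cut and related it to prediction error. The main theorem of Guillory and Bilmes (2011) extends this to every symmetric submodular $\Gamma$: a prediction which agrees with $y_L$ makes at most $(\Phi(y)+\Phi(y'))/\Psi(L)$ mistakes. Its algorithmic counterpart says that greedy selection reaches $\Psi(L)\ge\lambda$ with at most $1+\ln(\lambda n)$ times the optimal number of labels.

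More is known for graph cut. Cesa-Bianchi et al. (2010) give an algorithm for trees, and quote the error bound from the 2009 paper. Cohen-Addad et al. (2025) give a flow based algorithm for general graphs which exceeds the label budget by an $O(\log n)$ factor. John et al. (2026) keep the budget and approximate $\Psi$ within $\tilde O(\log^{1.5}n)$ for polynomially bounded weights. For general $\Gamma$, the simplest proofs we know of are the original ones, and we compare against these. The general setting is also treated in the thesis of Guillory (2012), whose proofs we have not examined.

Each original proof passes through an intermediate structural fact. For the error bound, this is a triangle inequality for $\Gamma$ under symmetric difference. For the greedy guarantee, it is that a surrogate objective is monotone and submodular. We show that both can be skipped. The theorems and the algorithm are due to Guillory and Bilmes, and our contribution is the shorter arguments.

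## 2 ERROR BOUND

The bound says nothing when $\Psi(L)=0$, and there are no mistakes when $L=V$. We therefore take $0<\Psi(L)<\infty$.

**Theorem 1** (Guillory and Bilmes (2011), Theorem 2)**.** *Suppose $\Gamma$ is symmetric, submodular and non-negative. If $y'_L=y_L$, then*

$$\|y-y'\|^2\le\frac{\Phi(y)+\Phi(y')}{\Psi(L)}.$$

*Proof.* Let $A=V_{y=1}$ and $B=V_{y'=1}$. The false negatives $A\setminus B$ and the false positives $B\setminus A$ both avoid $L$. Applying (2) to each,

$$\Psi(L)\big(|A\setminus B|+|B\setminus A|\big)\;\le\;\Gamma(A\setminus B)+\Gamma(B\setminus A)\;\le\;\Gamma(A)+\Gamma(B).$$

By symmetry the last step is (1) for $X=A$ and $Y=V\setminus B$, whose intersection is $A\setminus B$ and whose union is the complement of $B\setminus A$. $\square$

The true labeling is itself consistent with $y_L$, so the guarantee for the generalized mincut predictor follows.

**Corollary 1.** *Under the same assumptions, if $y'$ minimizes $\Phi$ subject to $y'_L=y_L$, then $\|y-y'\|^2\le 2\Phi(y)/\Psi(L)$.*

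The last step of the proof is the standard fact that symmetric submodular functions are *posimodular* (see Nagamochi and Ibaraki, 2000). It also occurs in the original proof. The difference lies in where $\Psi$ is used. Guillory and Bilmes apply (2) to the whole error set $A\triangle B$, and so must establish

$$\Gamma(A\triangle B)\le\Gamma(A)+\Gamma(B). \tag{3}$$

This costs a second application of submodularity, to combine the two kinds of error. We combine them by adding their cardinalities and never evaluate $\Gamma(A\triangle B)$.

The original proof is already short, and the saving is this one step. Removing it also weakens the hypotheses: our proof applies to every non-negative posimodular $\Gamma$, whether or not it is symmetric or submodular. One example is a cut function plus any non-negative, non-decreasing set function. Inequality (3) is false in this generality, as $\Gamma(T)=|T|^2$ with $A=\{1\}$ and $B=\{2\}$ shows.

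## 3 APPROXIMATION RESULT

Theorem 1 leads to the problem of finding a small set $S$ with $\Psi(S)\ge\lambda$. Following the parametric approach of Cunningham (1985), Guillory and Bilmes (2011) use the surrogate

$$F_\lambda(S)\triangleq\min_{T\subseteq V\setminus S}\big(\Gamma(T)-\lambda|T|\big).$$

By (2), $\Psi(S)\ge\lambda$ iff $F_\lambda(S)\ge0$. Their method is shown as Algorithm 1, in which ties are broken arbitrarily.

---

**Algorithm 1** Greedy label selection (Guillory and Bilmes, 2011)

$S\leftarrow\emptyset$

**while** $F_\lambda(S)<0$ **do**

$\quad$ add to $S$ an item $s\in V$ maximizing $F_\lambda(S\cup\{s\})$

**return** $S$

---

**Theorem 2** (Guillory and Bilmes (2011), Theorem 4)**.** *Suppose $\Gamma$ is submodular, non-negative and integer valued, and $\lambda$ is a positive integer. Then Algorithm 1 returns a set $S$ with $\Psi(S)\ge\lambda$ and*

$$|S|\le\big(1+\ln(\lambda n)\big)\min_{O:\Psi(O)\ge\lambda}|O|.$$

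*Proof.* Let $O$ attain the minimum and let $k=|O|$. If $k=0$ the algorithm returns $\emptyset$, so assume $k\ge1$. Let $S$ be the set at the start of some iteration, and put

$$h(T)\triangleq\Gamma(T)-\lambda|T|-F_\lambda(S).$$

On subsets of $V\setminus S$ the function $h$ is submodular and non-negative, so it satisfies $h(X\cap Y)\le h(X)+h(Y)$ there. For each $o\in O$, let $T_o\subseteq V\setminus(S\cup\{o\})$ attain the minimum defining $F_\lambda(S\cup\{o\})$. The intersection $T=\bigcap_{o\in O}T_o$ avoids $O$, so $\Gamma(T)\ge\lambda|T|$ by (2). Hence

$$-F_\lambda(S)\;\le\;h(T)\;\le\;\sum_{o\in O}h(T_o)\;=\;\sum_{o\in O}\big(F_\lambda(S\cup\{o\})-F_\lambda(S)\big). \tag{4}$$

Some $o\in O$, and therefore also the greedy choice, removes at least a $1/k$ fraction of the deficit $-F_\lambda(S)$.

The deficit is an integer and starts at no more than $\lambda n$. The algorithm thus stops, say after $m$ iterations, with $\Psi(S)\ge\lambda$. Before the last iteration the deficit was at least 1, so $1\le\lambda n\,e^{-(m-1)/k}$. This gives $m\le1+k\ln(\lambda n)\le(1+\ln(\lambda n))k$. $\square$

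The original proof complements the argument of $F_\lambda$ and writes the result as the convolution of a submodular function with a modular one. It then cites Narayanan (1997) to conclude that $F_\lambda$ is submodular, checks monotonicity, normalizes, and cites the submodular set cover theorem of Wolsey (1982). The proof above is complete as it stands, and uses neither the submodularity nor the monotonicity of $F_\lambda$.

Its ingredients are classical. Applying (1) to minimizers is the usual way to prove the convolution theorem. The count following (4) is the standard greedy analysis (Nemhauser et al., 1978; see Har-Peled and Jones, 2018, Theorem 2.1, for a short treatment of covering).

The saving is in how (4) is reached. With its citations written out, the earlier route first proves a submodular inequality for $F_\lambda$ by tracking both the union and the intersection of two minimizers. It then converts this to diminishing returns, telescopes along $O$, and uses monotonicity to compare $S\cup O$ with $O$. Subtracting the current minimum makes every union term non-negative, so we can discard those terms and read off (4) directly.

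## 4 NEGATIVE RESULTS

It is natural to ask whether the original proof of Theorem 1 could be made equally short by proving (3) more efficiently. We show that no single instance of (1), fixed in advance, implies (3), even when symmetry, normalization and non-negativity may be used freely. We also show that Theorem 1 needs at least one instance. Nothing in this section is used in the proofs above.

**Theorem 3.** *Let $V=\{1,2,3,4\}$ and $L=\{3,4\}$, and let $y$ and $y'$ be the indicator vectors of $A=\{1,3\}$ and $B=\{2,3\}$. Among the symmetric, normalized, non-negative set functions on $V$:*

*(a) there is one which violates the bound of Theorem 1;*

*(b) for each pair $X,Y\subseteq V$, there is one which satisfies (1) for that pair and violates (3).*

*Proof.* For $t\in\{0,1\}$, let $\Gamma_t$ equal $t$ on sets of odd size, 1 on $\{1,2\}$ and $\{3,4\}$, and 0 on all other sets. Both functions are symmetric, normalized and non-negative. Both violate (3), since $\Gamma_t(A\triangle B)=1$ and $\Gamma_t(A)=\Gamma_t(B)=0$.

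For $\Gamma_1$ we have $\Psi(L)=1/2$ and $\Phi(y)=\Phi(y')=0$, although $y'$ agrees with $y_L$ and makes two mistakes. This proves (a).

For (b), note that (1) is an identity when one of $X,Y$ contains the other, so assume neither does. If $|X|=|Y|=2$, then neither $X\cap Y$ nor $X\cup Y$ has size 2, and $\Gamma_0$ satisfies (1). Otherwise one of the sets, say $X$, has odd size. Complementing both sets leaves (1) unchanged for a symmetric function, so we may take $|X|=1$. Then $X\cap Y=\emptyset$, and

$$\Gamma_1(X\cap Y)+\Gamma_1(X\cup Y)\le1=\Gamma_1(X),$$

so $\Gamma_1$ satisfies (1). $\square$

Measured by the number of instances of (1) it uses, our proof of Theorem 1 is therefore minimal, and any derivation through (3) uses more.

## 5 OPEN PROBLEMS

The two proofs use different properties of $\Gamma$. Apart from non-negativity, the error bound needs only posimodularity, while the greedy guarantee needs submodularity but not symmetry. We do not know which wider classes of posimodular functions allow efficient label selection.

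Our argument controls the number of labels needed to reach a target value of $\Psi$. It does not address the best value of $\Psi$ attainable with a fixed budget. We do not know whether the guarantee of John et al. (2026) for that problem extends from graph cut to all symmetric submodular functions.
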